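# Exact Bounds for Generically Solvable Linear Interval Systems in Time Linear in the Number of Orthants Met

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a square linear interval system, Jansson's graph search either calculates exact bounds for the solution set or stops with a proof of singularity. It needs $p$ calls of a polynomial-time algorithm, where $p$ is the number of orthants met by the solution set. We strengthen this theorem in two directions. First, we obtain all connected components and the exact bounds, finite or infinite, at a cost of the same form for every rectangular system that is solvable for a dense set of its data. This includes every square system whose interval matrix contains at least one nonsingular matrix. Secondly, if the interval matrix is regular, we replace $p$ by the least number of orthants that cover the solution set, which can be $2$ when $p=2^n$. For the $k$th unknown, the number of orthants needed to cover the $k$th rows of the inverses may be used instead. Unless P = NP, the first result does not extend to all systems and the second does not extend to singular interval matrices. Under the strong exponential time hypothesis, the linear dependence on these numbers is optimal.

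## 1. INTRODUCTION

In a linear interval system, each coefficient of a real system $Ax=b$ ranges independently over a compact interval. The solutions of all these real systems form the solution set $\Sigma$. Calculating exact bounds for the coordinates of $\Sigma$ is NP-hard (Rohn and Kreinovich [15]). Colbrook and Stepaniants [1] recently showed that this remains true for regular tridiagonal interval matrices. One therefore looks for methods whose cost reflects the shape of $\Sigma$.

Oettli [10] observed that linear programming suffices inside each orthant. Jansson [6, Theorem 4.1] showed that, for a square system, only the $p$ orthants meeting $\Sigma$ need to be visited. His method solves $2n$ linear programs in each of them, and either calculates exact bounds or proves that the interval matrix is singular. Jansson and Rohn [7] developed the idea into a regularity test. Rohn [14] gave a related hull algorithm based on absolute value equations, which also ends when it finds a singular matrix.

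Passing from an orthant to its neighbours has two limitations. If the interval matrix is singular, $\Sigma$ may have several connected components in distant orthants, and the search reaches only one of them. Moreover, the search pays for every orthant that $\Sigma$ merely touches. As noted in [6], all $2^n$ orthants are visited when the right-hand side contains the zero vector.

We address both limitations by allowing several signs to change in one step. There are $2^n$ conceivable steps, but we prove that $n(n+1)$ of them suffice and that they can be calculated in advance.

Call a system *generically solvable* if $Ax=b$ is solvable for a dense set of its data. Let $\tau(X)$ be the least number of closed orthants covering a set $X$, so that $\tau(\Sigma)\le p$. For rational input, and up to factors polynomial in the input length, our deterministic method has the following properties.

(a) For every generically solvable $m\times n$ system, it calculates all connected components of $\Sigma$ and the exact range of every unknown, including gaps and infinite bounds, in time $p$.

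(b) For a square system with regular interval matrix, it calculates exact bounds in time $\tau(\Sigma)$. If all intervals of the right-hand side have positive width, regularity need not be assumed, since it is decided in the same time.

(c) For a regular interval matrix and any right-hand side, it calculates exact bounds for the $k$th unknown in time $\min\{\tau(\Sigma),\tau_k\}$. Here $\tau_k$ is the least number of orthants covering the $k$th rows of the inverses.

Neither these numbers nor the orthants have to be known beforehand. We know of no earlier method with property (a) or (b). Property (c) extends the classical use of known signs of the inverse (Rohn [13], Neumaier [9]) to signs that are unknown and may vary. Our algebraic tool is the rank theory of mixed matrices (Murota [8], Geelen [2]).

Our notation is as follows. The system is given by the $m\times n$ interval matrix $[A]=[A^c-\Delta,A^c+\Delta]$ and the interval vector $[b]=[b^c-\delta,b^c+\delta]$. A square $[A]$ is *regular* if all its members are nonsingular, and *singular* otherwise. Absolute values and inequalities are entrywise, $A_{\cdot j}$ is the $j$th column of $A$, and $e_j$ is the $j$th unit vector. Orthants are closed. The *exact bounds* of $X\subseteq\mathbb R^n$ are the infima and suprema of the sets $(X)_k=\{x_k\mid x\in X\}$.

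Section 2 shows that all connected components can be reached from one square subsystem. Section 3 defines a graph with simultaneous sign changes and proves that it is connected. Section 4 contains the method, the main theorem and examples. Section 5 gives lower bounds, and Section 6 concludes.

## 2. TOPOLOGICAL PROPERTIES

The elements of $D=[A]\times[b]$ are called *data*. The solution set is
$$\Sigma=\{x\in\mathbb R^n\mid Ax=b\text{ for some }(A,b)\in D\}.$$
The theorem of Oettli and Prager [11] states that
$$\Sigma=\{x\mid |A^cx-b^c|\le\Delta|x|+\delta\}.\tag{2.1}$$
In particular, $\Sigma$ is closed.

An entry is *uncertain* if its radius is positive. Taking the uncertain entries as coordinates, we regard $D$ as a full-dimensional box with interior $D^\circ$. (If there are none, $D^\circ=D$.) Every minor of $(A,b)$ is a polynomial on $D$ that is affine in each coordinate. Finitely many polynomials, none identically zero, are simultaneously nonzero on an open dense subset of $D$.

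Put $r=\max\{\operatorname{rank}A\mid A\in[A]\}$. The ranks of $A$ and $(A,b)$ take their largest values on an open dense set. Hence the system is generically solvable if and only if
$$\operatorname{rank}(A,b)\le r\quad\text{for all }(A,b)\in D.\tag{2.2}$$
This always holds if $r=m$.

We first show that no connected component of $\Sigma$ is produced by matrices of deficient rank alone. The extremal choice in the proof is modelled on Geelen's rank completion [2], and the final subspace argument is of the kind used in [5]. The additional point is that the perturbations keep a solution fixed.

**THEOREM 2.1.** *For any linear interval system, every connected component $\Gamma$ of $\Sigma$ contains a solution of a system $Ax=b$ with $(A,b)\in D$ and $\operatorname{rank}A=r$.*

*Proof.* Let $K(A)$ be the set of indices $j$ such that $v_j\ne0$ for some $v\in\ker A$. Among all data having a solution in $\Gamma$, choose $(A,b)$ with $\operatorname{rank}A$ maximal and, subject to this, with $|K(A)|$ maximal. The solutions of $Ax=b$ form an affine space, so all of them lie in $\Gamma$. Put
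$$R=\{i\mid \Delta_{ij}>0\text{ for some }j\in K(A)\}.$$

Fix $i\in R$ and $j\in K(A)$ with $\Delta_{ij}>0$, and choose $v\in\ker A$ with $v_j=1$. Subtracting a multiple of $v$ from a solution, we obtain $x\in\Gamma$ with $Ax=b$ and $x_j=0$. There are arbitrarily small $\varepsilon\ne0$ such that
$$A_\varepsilon=A+\varepsilon e_ie_j^T\in[A],$$
and all of them satisfy $A_\varepsilon x=b$. Since $A_\varepsilon v=\varepsilon e_i$, we have
$$\operatorname{range}A_\varepsilon=\operatorname{range}A+\mathbb Re_i .$$
Maximality of the rank gives $e_i\in\operatorname{range}A$ and $\operatorname{rank}A_\varepsilon=\operatorname{rank}A$.

Choose $w^i$ with $Aw^i=e_i$. Subtracting a multiple of $v$, we may assume $w^i_j=0$. Then
$$A_\varepsilon(u-\varepsilon u_jw^i)=0\quad\text{for all }u\in\ker A.$$
For small $\varepsilon$ this shows $K(A_\varepsilon)\supseteq K(A)$. If $w^i_k\neq0$ for some $k\notin K(A)$, the choice $u=v$ also gives $k\in K(A_\varepsilon)$, contrary to maximality. Thus $w^i$ vanishes outside $K(A)$.

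Let $X=\ker A+\operatorname{span}\{w^i\mid i\in R\}$. Its dimension is $\dim\ker A+|R|$, and its vectors vanish outside $K(A)$. Take any $A'\in[A]$. Both $A$ and, by the definition of $R$, $A'-A$ map $X$ into $\operatorname{span}\{e_i\mid i\in R\}$. Hence so does $A'$, and $\dim\ker A'\ge\dim\ker A$. Therefore $\operatorname{rank}A=r$. ■

For a square system such that $[A]$ contains a nonsingular matrix, define
$$\Sigma^*=\operatorname{closure}\{A^{-1}b\mid (A,b)\in D,\ \det A\ne0\}\subseteq\Sigma .$$
The inclusion can be strict. For $[0,1]x=0$ we have $\Sigma^*=\{0\}$ and $\Sigma=\mathbb R$.

**THEOREM 2.2.** *Let the system be generically solvable with $r\ge1$. Let $I$ and $B$ be sets of $r$ rows and $r$ columns with $\det A_{IB}\not\equiv0$. Let $\Sigma'$ be the set $\Sigma^*$ of the subsystem $[A_{IB}]x_B=[b_I]$, with its vectors extended by zeros outside $B$. Then $\Sigma'\subseteq\Sigma$, and $\Sigma'$ meets every connected component of $\Sigma$.*

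*Proof.* If an $r\times r$ submatrix $A_{I'B'}$ is nonsingular, then by (2.2) the rows in $I'$ span all rows of $(A,b)$. Hence the *basic solution*, given by $x_{B'}=A_{I'B'}^{-1}b_{I'}$ and zeros elsewhere, solves $Ax=b$. Since $\Sigma$ is closed, $\Sigma'\subseteq\Sigma$.

Given a component $\Gamma$, take $(A,b)$ from Theorem 2.1 and a nonsingular $r\times r$ submatrix $A_{I'B'}$. This submatrix stays nonsingular on a convex neighbourhood $N$ of $(A,b)$ in $D$. Its basic solution is continuous on $N$ and lies in $\Gamma$ at $(A,b)$, so it lies in $\Gamma$ throughout $N$. Thus, for all data in $N$, the whole affine space of solutions lies in $\Gamma$. Some data in $N$ have $\det A_{IB}\ne0$, and their basic solution for $I,B$ belongs to $\Gamma\cap\Sigma'$. ■

**THEOREM 2.3.** *Let $[A]$ be square and contain a nonsingular matrix.*

(i) *If $[A]$ is regular, then $\Sigma^*=\Sigma$, and this set is compact.*

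(ii) *If $[A]$ is singular and $\delta>0$, then $\Sigma^*$ is unbounded.*

*Proof.* (i): $\Sigma$ is the image of the compact set $D$ under the continuous map $(A,b)\mapsto A^{-1}b$.

(ii): The nonsingular matrices are dense in $[A]$. Hence a sequence of them converges to a singular matrix, and their inverses are unbounded. The box $[b]$ contains a basis of $\mathbb R^n$, and these inverses are unbounded on at least one basis vector. ■

## 3. THE REPRESENTATION GRAPHS

For $s\in\{-1,1\}^n$, let $\Sigma(s)=\{x\in\Sigma\mid s_jx_j\ge0\text{ for all }j\}$. By (2.1) this is a convex polyhedron. Jansson's graph $G$ has as nodes the $p$ vectors $s$ with $\Sigma(s)\neq\emptyset$. Two nodes $s,t$ are adjacent if they differ in exactly one place and $\Sigma(s)\cap\Sigma(t)\ne\emptyset$. The next statement is essentially [6, Theorem 3.2(a)]. We include a proof because we need it for rectangular systems.

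**THEOREM 3.1.** *The connected components of $\Sigma$ are the sets $\bigcup_{s\in U}\Sigma(s)$, where $U$ runs through the connected components of $G$.*

*Proof.* The components of a finite union of nonempty closed convex sets correspond to the components of their intersection graph. If $x\in\Sigma(s)\cap\Sigma(t)$, then $x_j=0$ wherever $s_j\ne t_j$. Changing these signs one at a time gives a path from $s$ to $t$ in $G$. ■

For the rest of this section, the system is square and $[A]$ contains a nonsingular matrix. Put $f_0=\det A$. For $j\geq 1$, let $f_j$ be the determinant of $A$ with column $j$ replaced by $b$, so that $(A^{-1}b)_j=f_j/f_0$. Define
$$Z=\{j\ge1\mid f_j\equiv0\},\qquad J=\{j\ge1\mid j\notin Z,\ \Delta_{\cdot j}\ne0\},\qquad J_0=J\cup\{0\}.$$
As is customary, we do not record the signs of unknowns whose columns are known exactly.

Data are *generic* if they lie in $D^\circ$ and $f_j\ne0$ for all $j\in J_0$. Their solution $x=A^{-1}b$ is then a *generic solution*, with sign vector $(\operatorname{sgn}x_j)_{j\in J}$. Let $W\subseteq\{-1,1\}^J$ be the set of these sign vectors. Generic solutions with different sign vectors lie in no common orthant, so
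$$|W|\le\tau(\Sigma^*)\le\tau(\Sigma)\le p.\tag{3.1}$$

For $s\in\{-1,1\}^J$, let $S$ be the diagonal matrix with entries $s_j$ for $j\in J$ and zeros elsewhere. Let $P(s)$ be the polyhedron
$$x_j=0\ \ (j\in Z),\qquad s_jx_j\ge0\ \ (j\in J),\qquad |A^cx-b^c|\le\Delta Sx+\delta.\tag{3.2}$$
The first two conditions imply $\Delta Sx=\Delta|x|$. Let $T$ be the set of rows $i$ for which $\delta_i>0$ or $\Delta_{ij}>0$ for some $j\in J$. Let $P^\circ(s)$ be the subset of $P(s)$ on which the sign conditions for $j\in J$ and the inequalities in the rows $i\in T$ hold strictly.

The definition of $W$ requires a nonsingular matrix, which is not a linear condition. Nevertheless, membership in $W$ can be decided by linear programming.

**THEOREM 3.2.** *A vector $s$ belongs to $W$ if and only if $P^\circ(s)\ne\emptyset$. Moreover,*
$$\Sigma^*=\bigcup_{s\in W}P(s).\tag{3.3}$$

*Proof.* Let $x$ satisfy $x_j=0$ on $Z$ and $s_jx_j>0$ on $J$. Then $(\Delta|x|+\delta)_i$ is positive exactly for $i\in T$. As the data vary over $D^\circ$, the residual $(Ax-b)_i$ for $i\in T$ fills the open interval with centre $(A^cx-b^c)_i$ and radius $(\Delta|x|+\delta)_i$. For $i\notin T$ it is constant. The rows vary independently. Hence such an $x$ lies in $P^\circ(s)$ if and only if it solves a system with data in $D^\circ$. In particular, every generic solution with sign vector $s$ lies in $P^\circ(s)$.

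Conversely, let $x\in P^\circ(s)$, and choose $(A,b)\in D^\circ$ with $Ax=b$. The matrix $A$ may be singular. Take any generic data $(A',b')$, with solution $x'$, and put
$$x(\lambda)=(1-\lambda)x+\lambda x',\qquad b(\lambda)=(1-\lambda)b+\lambda b',$$
$$A(\lambda)_{\cdot j}=(1-\mu_j)A_{\cdot j}+\mu_jA'_{\cdot j},\qquad
\mu_j=\begin{cases}\lambda x'_j/x_j(\lambda),&j\in J,\\ \lambda,&j\notin J.\end{cases}$$
Each $\mu_j$ is a rational function of $\lambda$ with $\mu_j(0)=0$ and $\mu_j(1)=1$. For every $j$,
$$A(\lambda)_{\cdot j}\,x_j(\lambda)=(1-\lambda)A_{\cdot j}x_j+\lambda A'_{\cdot j}x'_j .$$
For $j\in J$ this follows from the choice of $\mu_j$. For $j\notin J$, either $x_j=x'_j=0$ or $A_{\cdot j}=A'_{\cdot j}$. Summing over $j$ gives $A(\lambda)x(\lambda)=b(\lambda)$.

The rational function $\det A(\lambda)$ is nonzero at $\lambda=1$, so it has only finitely many zeros. Entries that are not uncertain do not depend on $\lambda$. Therefore, for all small $\lambda>0$, the data $(A(\lambda),b(\lambda))$ lie in $D^\circ$, the matrix $A(\lambda)$ is nonsingular, and $x(\lambda)$ has the signs $s$ on $J$. This proves $s\in W$. Letting $\lambda\to0$ gives $x\in\Sigma^*$.

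A nonempty $P^\circ(s)$ is dense in $P(s)$, so $P(s)\subseteq\Sigma^*$ for $s\in W$. For the reverse inclusion, the generic solutions are dense in $\Sigma^*$ and lie in the closed set $\bigcup_{s\in W}P(s)$. ■

Changes of single signs do not connect $W$ in general. We now determine which groups of signs have to change together. Write the data as the matrix $M=(-b,A)$, with columns numbered $0,\dots,n$. For $j\neq k$, let $g_{ijk}$ be the determinant obtained from $M$ by deleting row $i$ and columns $j,k$. An empty determinant equals $1$. For $1\le i\le n$ and $j\in J_0$, put
$$C_{ij}=\{j\}\cup\{k\in J_0\setminus\{j\}\mid g_{ijk}\equiv0\},\qquad
F_{ij}=\begin{cases}C_{ij},&0\notin C_{ij},\\ J\setminus C_{ij},&0\in C_{ij}.\end{cases}\tag{3.4}$$
Let $G^*$ be the graph on $W$ in which two vectors are adjacent if the set of places where they differ is one of the sets $F_{ij}$. There are at most $n(n+1)$ such sets.

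**THEOREM 3.3.** *The graph $G^*$ is connected.*

*Proof.* Let $s,t\in W$ come from generic data $M,M'$. For $0\le i\le n$, let $M^i\in D^\circ$ consist of the first $i$ rows of $M'$ and the remaining rows of $M$. A nonzero polynomial in the data, evaluated at $M^i$, is a nonzero polynomial in the pair $(M,M')$. We may therefore perturb the pair slightly, without changing $s$ and $t$, so that each $f_j$ and each $g_{hjk}$ that is not identically zero is nonzero at all of $M^0,\dots,M^n$. Then every $M^i$ is generic, and it suffices to join the sign vectors of $M^{i-1}$ and $M^i$.

Fix $i$, and let $M(\lambda)=(1-\lambda)M^{i-1}+\lambda M^i\in D^\circ$ for $0\le\lambda\le1$. Only row $i$ depends on $\lambda$. The other $n-1$ rows are linearly independent, so their kernel $Y\subseteq\mathbb R^{n+1}$ has dimension two. Let $f(\lambda)=(f_0,\dots,f_n)^T$, evaluated at $M(\lambda)$. This vector is affine in $\lambda$. It lies in $Y$ because $A\operatorname{adj}(A)b=(\det A)b$.

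For $j\in J_0$, the coordinate function $y\mapsto y_j$ is nonzero on $Y$, since $f_j(0)\neq0$. Two such functions, with indices $j\neq k$, are proportional if and only if they vanish at a common nonzero vector of $Y$. This happens exactly when $g_{ijk}(M^i)=0$, which by our perturbation means $g_{ijk}\equiv0$. Consequently,
$$0\ne y\in Y,\ \ j\in J_0,\ \ y_j=0\quad\Longrightarrow\quad\{k\in J_0\mid y_k=0\}=C_{ij}.\tag{3.5}$$

Suppose first that $f(\lambda^*)=0$ for some $\lambda^*\in(0,1)$. Then $f(\lambda)$ is $\lambda-\lambda^*$ times a fixed vector, so $M^{i-1}$ and $M^i$ have the same solution.

Otherwise $f(\lambda)\neq0$ on $[0,1]$. Each $f_j(\lambda)$ with $j\in J_0$ has at most one zero, and changes sign there. Apart from these finitely many values of $\lambda$, the data $M(\lambda)$ are generic and their sign vector is locally constant. By (3.5), at a zero of $f_j$ the functions $f_k$, $k\in J_0$, that change sign are exactly those with $k\in C_{ij}$. Hence the quotients $f_k/f_0$, $k\in J$, that change sign are exactly those with $k\in F_{ij}$. The successive sign vectors therefore form a walk in $G^*$. ■

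When $0\in C_{ij}$, the solution in this proof passes through infinity. This is how $G^*$ links different components of $\Sigma$.

## 4. THE METHOD

From now on the interval endpoints are rational, $L$ is the binary length of the input, and time means bit operations. We use the polynomial solvability of linear programming and the following known result ([8, Section 4.2]; see also [2]).

> The rank of a matrix whose entries are rational numbers or pairwise distinct indeterminates can be calculated in deterministic polynomial time.

Treating the uncertain entries as indeterminates, we can thus do the following in polynomial time.

1. Calculate $r$, test (2.2), and find sets $I,B$ as in Theorem 2.2. For the last task, delete rows and columns as long as the rank remains $r$.
2. For a square system with $r=n$, calculate $Z$, $J$ and the sets $F_{ij}$. Each test $f_j\equiv0$ or $g_{ijk}\equiv0$ is a rank calculation.
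3. For such a system, find generic data. Fix the uncertain entries one at a time, keeping all $f_j$, $j\in J_0$, nonzero as polynomials in the remaining entries. Each $f_j$ is affine in the current entry, so it excludes at most one value. Among $n+2$ equally spaced interior points of the interval, one is therefore admissible, and rank calculations identify it.

The first algorithm searches $G^*$.

**Algorithm** SIGN SEARCH

```
Input:  a square system such that [A] contains a nonsingular matrix
Output: a list U and the exact bounds of P(s) for s in U

calculate Z, J and the sets F_ij;
calculate generic data, and let s be the sign vector of their solution;
U := {s};  Q := {s};
while Q is not empty do
    remove a vector s from Q;
    minimize and maximize each x_k over P(s);
    for each set F_ij do
        let t be s with the signs in F_ij reversed;
        if t is not in U and P°(t) is nonempty, add t to U and Q;
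    end
end
```

The second algorithm uses the first to obtain starting nodes for Jansson's graph.

**Algorithm** FULL SEARCH

```
Input:  a generically solvable m x n system with r >= 1
Output: the graph G and the exact bounds of Σ(s) for its nodes s

find I, B and apply SIGN SEARCH to [A_IB] x_B = [b_I];
for each vector s in the resulting list do
    find a point of P(s) and extend it by zeros outside B;
    mark one orthant of R^n that contains this point;
end
search G from all marked orthants;
at each node s, minimize and maximize each x_k over Σ(s);
```

An unbounded linear program yields an infinite bound and does not stop either algorithm. A generically solvable system with $r=0$ has $\Sigma=\mathbb R^n$, and then $G$ is searched from any node.

For a square system, let $\tau_k$ be the least number of orthants covering the set $\{A^{-T}e_k\mid A\in[A],\ \det A\ne0\}$ of $k$th rows of inverses. It does not depend on $[b]$.

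**THEOREM 4.1.** *There is a polynomial $\varphi$ for which the following statements hold.*

(i) *For every generically solvable $m\times n$ system, FULL SEARCH lists all $p$ orthants meeting $\Sigma$ in time $p\,\varphi(L)$. In this time it also determines the connected components of $\Sigma$ as unions of polyhedra, each $(\Sigma)_k$ as a union of at most $p$ closed intervals, and hence the exact bounds of $\Sigma$, finite or infinite.*

(ii) *Let $[A]$ be square and contain a nonsingular matrix. Then SIGN SEARCH calculates the exact bounds of $\Sigma^*$ in time $|W|\,\varphi(L)\le\tau(\Sigma)\,\varphi(L)$. If $[A]$ is regular, these are the exact bounds of $\Sigma$. If $\delta>0$, they are all finite if and only if $[A]$ is regular.*

(iii) *Let $[A]$ be square and contain a nonsingular matrix. Then the exact bounds of $(\Sigma^*)_k$, which equals $(\Sigma)_k$ for regular $[A]$, can be calculated in time $\min\{\tau(\Sigma),\tau_k\}\,\varphi(L)$.*

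*Proof.* We begin with (ii). To test whether $P^\circ(t)$ is nonempty, require a common slack $\varepsilon\le1$ in its strict inequalities and maximize $\varepsilon$. This is a linear program of size polynomial in $L$. By Theorem 3.2, the test accepts exactly the vectors of $W$. By Theorem 3.3, the algorithm ends with $U=W$.

Each element of $W$ is processed once, at a cost of at most $2n+n(n+1)$ linear programs. If $U$ is stored as a binary tree indexed by the successive signs, each list operation takes polynomial time. The time bound now follows from (3.1). The bounds of $\Sigma^*$ are obtained from (3.3), and the remaining assertions are Theorem 2.3.

(i): Generic solutions of the subsystem, extended by zeros, lie in $\Sigma$ by Theorem 2.2. Those with different sign vectors lie in no common orthant. Thus the subsystem has $|W|\le p$, and SIGN SEARCH stays within the stated time.

By (3.3), the extended polyhedra $P(s)$, $s\in W$, have union $\Sigma'$. Every component of $\Sigma$ meets one of them by Theorem 2.2, and then contains it by convexity. By Theorem 3.1, every component of $G$ contains a marked node, so the search visits all of $G$.

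As in [6], reversing the $k$th sign of a node $s$ gives an adjacent node exactly when the minimum of $s_kx_k$ over $\Sigma(s)$ is zero. Hence $2n$ linear programs per node suffice. Theorem 3.1 gives the components of $\Sigma$, and $(\Sigma)_k$ is the union of the closed intervals $(\Sigma(s))_k$.

(iii): Consider the interval system in the unknowns $(y,\eta)$ formed by the systems
$$\begin{pmatrix}A^T&0\\-b^T&1\end{pmatrix}\begin{pmatrix}y\\ \eta\end{pmatrix}=\begin{pmatrix}e_k\\0\end{pmatrix},\qquad (A,b)\in D.\tag{4.1}$$
Its uncertain entries vary independently, and its determinant is $\det A$. For nonsingular $A$, its solution is $y=A^{-T}e_k$ and $\eta=(A^{-1}b)_k$. By (ii), SIGN SEARCH applied to (4.1) gives the exact bounds of $(\Sigma^*)_k$ as the bounds for $\eta$.

The last column of (4.1) has no uncertain entry, so the sign of $\eta$ is not recorded. The argument for (3.1) therefore gives $|W|\le\tau_k$ for this system. Run SIGN SEARCH on the original system and on (4.1) in alternate steps, and stop when one run ends. ■

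Part (i) contains the complexity statement of [6, Theorem 4.1]. Indeed, if a square $[A]$ contains no nonsingular matrix, the rank calculation proves singularity. Otherwise (i) applies, and $[A]$ is regular exactly when $\Sigma$ is bounded [6, Theorems 2.2 and 2.5].

To illustrate the simultaneous sign changes, let $n\ge3$ and consider
$$[\alpha]\,x_1=[\beta],\qquad -x_1+[1,2]\,x_k=0\quad(k=2,\dots,n).$$
Write $a_k$ for the coefficient of $x_k$ in equation $k$. The kernel of $M$ without its first row is spanned by $(1,0,\dots,0)^T$ and $(0,1,1/a_2,\dots,1/a_n)^T$. In both cases below, $J=\{1,\dots,n\}$ and $F_{11}=J$, so one step reverses all signs. The set $W$ consists of the two vectors $\pm(1,\dots,1)$.

First take $[\alpha]=[-1,1]$ and $[\beta]=[1,1]$. Then $[A]$ is singular, and the algorithm of [6] stops without bounds. The solution set has two components in opposite orthants, so $p=2$. FULL SEARCH finds both and returns
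$$(\Sigma)_1=(-\infty,-1]\cup[1,\infty),\qquad(\Sigma)_k=(-\infty,-\tfrac12]\cup[\tfrac12,\infty)\quad(k\ge2).$$

Next take $[\alpha]=[1,2]$ and $[\beta]=[-1,1]$. Now $[A]$ is regular and $0\in\Sigma$, so the algorithm of [6] visits $2^n$ orthants. SIGN SEARCH processes two sign vectors and returns the bounds $[-1,1]$ for every unknown. Merely discarding the orthants whose interior misses $\Sigma$ would disconnect $G$ and lose half of the solution set.

Part (iii) remains useful when $0$ is an interior point of $[b]$, in which case $\tau(\Sigma)=2^n$. For example, all $\tau_k$ equal $1$ if every member of $[A]$ has a nonnegative inverse, or if every member is the inverse of an M-matrix. The first case is classical [9]. Efficient solvability in the second was raised as a question in [3, Section 9]. In both cases the signs are known in advance, so (4.1) alone suffices. The search is needed when the signs of the inverse vary.

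## 5. LOWER BOUNDS

We use the theorem of Poljak and Rohn [12] that deciding singularity of a rational interval matrix is NP-hard. The midpoint may be assumed nonsingular, since otherwise the answer is immediate.

**THEOREM 5.1.** *Suppose that P ≠ NP.*

(i) *No algorithm decides whether $\Sigma=\emptyset$, for all square systems, in time polynomial in $p$ and $L$.*

(ii) *No algorithm decides whether $\Sigma$ is bounded, for all square systems with nonsingular $A^c$, in time polynomial in $\tau(\Sigma)$ and $L$.*

*Proof.* (i): Given an $n\times n$ interval matrix $[A]$, consider the $n$ systems $[A]x=0$, $x_k=1$, for $k=1,\dots,n$. Make each of them square by adding an unknown with zero coefficients. Then $[A]$ is regular exactly when all these systems have $p=0$. Run the supposed algorithm on each system for the polynomial time allowed when $p=0$. It reports an empty set in every run if and only if $[A]$ is regular.

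(ii): Take $[b]=0$. If $[A]$ is regular, then $\Sigma=\{0\}$ and $\tau(\Sigma)=1$. Otherwise $\Sigma$ is unbounded. Hence the algorithm reports boundedness within the time allowed for $\tau(\Sigma)=1$ if and only if $[A]$ is regular. ■

Thus generic solvability cannot be dropped from Theorem 4.1(i), and $p$ cannot be replaced there by $\tau(\Sigma)$.

The strong exponential time hypothesis [4] implies that, for every $\gamma>0$, no algorithm decides satisfiability of formulas in conjunctive normal form with $\nu$ variables in time $2^{(1-\gamma)\nu}$ times a polynomial in their length.

**THEOREM 5.2.** *Assume this hypothesis, and let $0<\gamma<1$. No algorithm calculates the exact bounds of $\Sigma$, for all systems with regular $[A]$, in time $p^{1-\gamma}$ times a polynomial in $L$. The same therefore holds with $\tau(\Sigma)$ or $\max_k\min\{\tau(\Sigma),\tau_k\}$ in place of $p$.*

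*Proof.* Take a formula with variables $v_1,\dots,v_\nu$ and $\mu\geq1$ nonempty clauses. Let clause $c$ have the literals $\ell_{c1},\dots,\ell_{ch_c}$, and put $\varepsilon=1/(2\mu)$. Introduce unknowns $w_{ch}$ with the equations
$$w_{c1}=1,\qquad w_{c,h+1}=[\varepsilon,1]\,w_{ch}\quad(1\le h<h_c).$$
Abbreviate $u_{ch}=w_{ch}-w_{c,h+1}$, where $w_{c,h_c+1}=0$. For each clause, the numbers $u_{ch}$ are nonnegative weights on its literals with sum $1$. Add unknowns $x_1,\dots,x_\nu,\eta$ with the equations
$$x_j=\sum_{\ell_{ch}=v_j}u_{ch}-\sum_{\ell_{ch}=\neg v_j}u_{ch},\qquad \eta=\mu+1+\sum_{j=1}^\nu[-1,1]\,x_j .$$
The interval matrix is lower triangular with unit diagonal, and hence regular. All $w_{ch}$ are positive, and $\eta\ge1$ because $\sum_j|x_j|\le\mu$. Thus $p\le2^\nu$.

The maximum of $\eta-\mu-1$ equals the maximum of $\sum_js_jx_j$ over all admissible weights and all $s\in\{-1,1\}^\nu$. Read $s$ as a truth assignment. Each clause contributes to this sum the weight of its true literals minus the weight of its false literals.

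If the formula is unsatisfiable, some clause always contributes $-1$, so the maximum is at most $\mu-2$. Now suppose that $s$ satisfies the formula. In each clause select a true literal $\ell_{ch}$, take $w_{c1}=\dots=w_{ch}=1$, and take $w_{c,h+1}=\varepsilon$ if $h<h_c$. Then $u_{ch}\ge1-\varepsilon$, so the maximum is at least $\mu(1-2\varepsilon)=\mu-1$. The exact upper bound of $\eta$ therefore decides satisfiability. ■

Finally, when all matrix entries are uncertain, decomposing $\Sigma$ into convex pieces of any other kind saves at most a factor $2n$.

**THEOREM 5.3.** *Let $[A]$ be regular with $\Delta>0$. If $\Sigma$ is a union of $\kappa$ convex sets, then $|W|\le2n\kappa$.*

*Proof.* We may assume $J\ne\emptyset$. For $s\in W$, take a generic solution with sign vector $s$, and let $x^s$ be its largest positive multiple in the compact set $\Sigma$. At $x^s$, one of the $2n$ inequalities $\pm(A^cx-b^c)_i\le(\Delta|x|+\delta)_i$ is an equality.

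Suppose that the same inequality is an equality at $x^s$ and $x^t$, with $s\ne t$. At their midpoint, the left side is the mean of its two values. The right side is strictly smaller than the mean, because $\Delta>0$ and $x^s_jx^t_j<0$ for some $j$. So the midpoint is outside $\Sigma$. A convex subset of $\Sigma$ therefore contains at most $2n$ of the points $x^s$. ■

## 6. CONCLUSIONS

For every generically solvable system, the whole solution set can be calculated at polynomial cost per orthant met, even when it is unbounded and disconnected. For a regular interval matrix, the cost of exact bounds is governed by the least number of orthants covering the solution set or, for one unknown, the corresponding rows of the inverses. Both results rest on a family of at most $n(n+1)$ simultaneous sign changes obtained from rank calculations.

The worst case remains exponential, as Theorem 5.2 leads one to expect. SIGN SEARCH uses $O(n^2)$ linear programs per node, compared with $2n$ in [6]. On regular systems it is therefore advantageous when $|W|$ or the numbers $\tau_k$ are much smaller than $p$. All statements concern exact arithmetic.
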